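\documentclass[sigconf,nonacm,screen]{acmart}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{acmdefinition}
\newtheorem{definition}{Definition}
\usepackage[capitalize,nameinlink]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sn}[1]{\lVert #1\rVert_{\mathsf N}}
\newcommand{\xhdr}[1]{\noindent\textbf{#1}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Recovering Topics from Linear Autoencoders without Anchors: A Non-Monotone Minimax Rate}
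\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The topics of a latent-factor model can be read from the weight matrix of a closed-form linear autoencoder when every topic has an anchor item. Some such condition seems unavoidable, because the weight matrix depends only on pairwise co-occurrence counts, whose expectations do not identify the topics. We show that it is avoidable, but only if there are not too many users. Consider $m$ items, well-conditioned topics, and $n\ge m\log^7m$ users with Dirichlet topic proportions and a bounded expected number of interactions. We prove that the minimax error of estimating the topics from the weight matrix is of order $\min\{1,\sqrt{m/n}+\sqrt{n/m^3}\}$. The upper bound comes from a polynomial-time algorithm that extracts third moments from the sampling noise stored in the weights. The lower bound holds for every function of the co-occurrence matrix. Thus, the weight matrix is as accurate as the raw data up to $m^2$ users. Further users make the topics less accurate, and at $m^3$ users consistent recovery becomes impossible.
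\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A linear autoencoder compresses a binary matrix $X\in\{0,1\}^{n\times m}$ of interactions between $n$ users and $m$ items into a \emph{weight matrix} $B\in\R^{m\times m}$, and recommends by the scores $XB$ \cite{steck2019,steck2020}. A topic model compresses the same data into $K$ probability distributions over the items \cite{blei2003}. Srisoparp and Ponnoprat \cite{sp2026} recently connected the two. They identified the topics from the autoencoder of the expected co-occurrence counts, and bounded the error of the topic subspace for the observed counts. Their identification result needs an \emph{anchor} for each topic, meaning an item that appears in no other topic, and they name this assumption as the limitation of their analysis.

There is a good reason to expect that an assumption of this type is necessary. The autoencoder sees $X$ only through $G=X^\top X$, and different topic models can have the same $\E[G]$. Accordingly, the known moment methods either use pairwise counts with a geometric condition on the topics \cite{arora2012,huang2016}, or count triples of items \cite{anandkumar2012}, which the autoencoder never does. Does the weight matrix contain the topics when they are merely linearly independent?

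The answer depends on the number of users. The argument above concerns the mean of $G$, whereas $B$ also stores the sampling noise in $G$. A user who interacts with three items adds to three entries of $G$ that form a triangle. Hence, the noise carries a trace of the triple counts, which fades as the noise becomes Gaussian. We determine, up to constant factors, how well the topics can be estimated from it.

We obtain the following results.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Third moments from the weight matrix.} For a general law of the user factors, we estimate their third-moment tensor from $B$ with error $O(\sqrt{m/n}+\sqrt{n/m^3})$. For Dirichlet factors, this gives the topics with the same error, without anchors and in polynomial time.
\item \textbf{Loss of the topics.} We bound the total variation distance between the laws of $G$ under two user populations with the same first two moments. The bound applies to every estimator that uses only $G$, whatever its running time.
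\item \textbf{The minimax rate.} The two bounds match without logarithmic factors. The optimal error decreases until $n$ is of order $m^2$, then increases, and is of constant order from $n=m^3$ on.
\end{itemize}

\paragraph{Notations.} For a square matrix $A$, $\diag(A)$ is its diagonal part and $\off(A)=A-\diag(A)$. For a vector $a$, $\diag(a)$ is the corresponding diagonal matrix. We write $A_{i,:}$ and $A_{:,k}$ for rows and columns, $e_i$ for the standard basis vectors, and $\norm{\cdot}$, $\norm{\cdot}_F$, $\norm{\cdot}_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms. For a tensor $T$ of order three, $A\cdot T$ applies $A$ to each mode, and $\sym(A\otimes a)$ has entries $A_{ij}a_k+A_{ik}a_j+A_{jk}a_i$. We fix $K\ge2$, $\alpha_0>0$, and $L\ge\max\{4K,1+\alpha_0\}$. The positive constants $c$ and $C$ depend only on these three numbers and may change from line to line. Throughout, $m$ is at least a large constant.

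\section{Setup}\label{sec:setup}

The \emph{basket} of user $u$ is the set of items $i$ with $X_{ui}=1$. Let $x_S\in\{0,1\}^m$ be the indicator of a set $S$ of items, and let $N_S$ be the number of users with basket $S$. The co-occurrence matrix is then
\[
G=X^\top X=\sum_SN_S\,x_Sx_S^\top .
\]

\subsection{Closed-form linear autoencoders}

For known parameters $\kappa\ge0$ and $\lambda>0$, we consider the weight matrix
\begin{equation}\label{eq:B}
B=I-P\diag(P)^{-1},\qquad P=(G+\Lambda)^{-1},
\end{equation}
with $\Lambda=\kappa\diag(G)+\lambda I$. This is EASE \cite{steck2019} when $\kappa=0$, and EASE with dropout regularization \cite{steck2020} when $\kappa>0$. Our lower bound also covers SLIM \cite{ning2011}, relaxed diagonal constraints \cite{moon2023}, and item normalization by popularity, since all of these are functions of $G$.

\subsection{Sparse latent-factor models}

We use the weighted latent factor model (wLFM) of \cite{sp2026}, with independent users and a bounded expected basket size. The item weights are absorbed into $\beta$.

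\begin{definition}[sparse wLFM]\label{def:model}
Let $\beta\in[0,L]^{m\times K}$ have row sums at least $1/L$ and smallest singular value at least $\sqrt m/L$. Let the pairs $(w_u,f_u)$ be i.i.d., where $w_u\in[1/L,L]$, $f_u$ is a probability vector in $\R^K$, and $\Phi=\E[f_uf_u^\top]\succeq L^{-2}I$. The matrix $X$ follows a \emph{sparse wLFM} if, given these pairs, its entries are independent Bernoulli variables with means
\[
p_{ui}=w_u\langle\beta_{i,:},f_u\rangle/m .
\]
It follows a \emph{Dirichlet wLFM} if, in addition, $f_u\sim\Dir(\alpha_0\pi)$ is independent of $w_u$, where $\pi$ is a probability vector with entries at least $1/L$.
\end{definition}

The matrix $\beta$, the vector $\pi$, and the law of $w_u$ are unknown. As in \cite{anandkumar2012}, the concentration $\alpha_0$ is known. No entry of $\beta$ is required to vanish. Note that
\begin{equation}\label{eq:basic}
p_{ui}\le L^2/m,\qquad \norm{\beta_{:,k}}_1\ge\norm{\beta_{:,k}}^2/L\ge m/L^3 .
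\end{equation}

We take the \emph{topics} to be the distributions $t_k=\beta_{:,k}/\norm{\beta_{:,k}}_1$, as is usual; in \cite{sp2026}, each row of $\beta$ is first divided by a noise variance. We write $\mathcal T=[t_1,\dots,t_K]$ and measure the error of an estimate by
\[
d(\hat{\mathcal T},\mathcal T)=\min_{\varsigma}\max_k\norm{\hat t_{\varsigma(k)}-t_k}_1,
\]
where $\varsigma$ ranges over the permutations of the topics.

\subsection{From the weights to the counts}

Under \emph{Poisson sampling}, the number of users is $\Poi(n)$ instead of $n$. The counts $N_S$ are then independent Poisson variables. The next lemma lets us work under Poisson sampling in all our proofs.

\begin{lemma}\label{lem:poisson}
Consider a sparse wLFM with $n\ge C$, and an event that depends only on $G$ and on independent randomness. Let $a$ be its probability with $n$ users and $a'$ its probability under Poisson sampling. Then $a\le Ca'$. Moreover, if $a'\ge1/4$, then $a\ge c$.
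\end{lemma}

The proof is in \cref{app:poisson}. By \eqref{eq:B},
\begin{equation}\label{eq:invert}
(I-B)^{-1}=\diag(P)\,(G+\Lambda).
\end{equation}
Hence, $B$ determines $G$ if $\diag(P)$ is kept, as it is in \cite{sp2026}. If it is not kept, it can be recovered from the fact that the counts are integers.

\begin{lemma}\label{lem:gcd}
In a sparse wLFM, with probability at least $1-Cmn\exp(-c\min\{m,n/m\})$, the off-diagonal entries of each row of $G$ have greatest common divisor one. On this event, $G+\Lambda$ is obtained by multiplying each row of $(I-B)^{-1}$ by the unique positive number that turns its off-diagonal entries into integers with greatest common divisor one.
\end{lemma}

The proof is in \cref{app:gcd}.

\subsection{Topic recovery without anchors}

We can now state the main result. Write
\[
\varepsilon=\sqrt{\frac mn}+\sqrt{\frac n{m^3}},
\]
and note that $\varepsilon\ge2/\sqrt m$, with equality at $n=m^2$.

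\begin{theorem}[minimax rate]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=6mm]
\item For every $\delta>0$, there is a constant $C_\delta$ such that, in every Dirichlet wLFM with $n\ge m\log^7m$, the output of \cref{alg:main} satisfies $d(\hat{\mathcal T},\mathcal T)\le C_\delta\,\varepsilon$ with probability at least $1-\delta$.
\item For every $n\ge1$ and every possibly randomized estimator $\hat{\mathcal T}$ that depends on the data only through $G$, there is a Dirichlet wLFM in which
\[
\Prob\big(d(\hat{\mathcal T},\mathcal T)\ge c\min\{1,\varepsilon\}\big)\ge c .
\]
With $\sqrt{m/n}$ in place of $\varepsilon$, this also holds for estimators that use all of $X$.
\end{enumerate}
\end{theorem}

Thus, for $m\log^7m\le n\le m^2$, no dedicated topic model trained on $X$ has a better minimax rate than the weight matrix. For $n\gg m^2$, an autoencoder trained on only $m^2$ of the users gives error $O(m^{-1/2})$, which is a better rate than any function of the autoencoder trained on all of them can attain. We prove the theorem in two steps.

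\paragraph{Step 1: Reading the noise.} In \cref{sec:upper}, we estimate third moments from the residual that remains when the leading eigenspace of $\off(G)$ is removed. This gives part (a).

\paragraph{Step 2: Bounding what the noise retains.} In \cref{sec:lower}, we compare the laws of $G$ under two models with the same $\E[G]$. This gives part (b).

\section{Topic recovery from the sampling noise}\label{sec:upper}

Let $p\in\R^m$ be the vector of interaction probabilities of one user, and write
\[
\Theta=n\,\E[pp^\top],\qquad R=\off(G-\Theta),\qquad\sigma=\sqrt{n/m}.
\]
The matrix $\Theta$ has rank $K$, and the noise $R$ has mean zero. Under Poisson sampling, for distinct items $i,j,k$,
\begin{equation}\label{eq:triangle}
\E[R_{ij}R_{jk}R_{ki}]=n\,\E[p_ip_jp_k],
\end{equation}
because both sides equal the sum of $\E[N_S]$ over $S\supseteq\{i,j,k\}$. We therefore use a weighted version of the signed triangle count of \cite{bubeck2016}. For vectors $a_1,a_2,a_3\in\R^m$, let
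\[
\tau_R(a_1,a_2,a_3)=\tr\big(\diag(a_1)R\diag(a_2)R\diag(a_3)R\big).
\]

\begin{lemma}\label{lem:noise}
Consider a sparse wLFM under Poisson sampling, with $m\log^7m\le n\le m^3$. Let $a_1,a_2,a_3$ be deterministic vectors with entries at most $L^2\sqrt K$ in absolute value, and let $Y_i=\tau_R(e_i,a_2,a_3)$. Then $\E\norm R\le C\sigma$ and
\[
\Var\tau_R(a_1,a_2,a_3)\le C(n+\sigma^6),\quad
\E\norm Y^2\le C\Big(\frac{n^2}m+\sigma^6\Big).
\]
\end{lemma}

The proof is in \cref{app:noise}. The signal in $\tau_R$ has scale $n$, and $\sigma^3/n=\sqrt{n/m^3}$. This is the source of the second term of $\varepsilon$.

\paragraph{Moment estimation.} Call $U\in\R^{m\times K}$ a \emph{scaled basis} if the columns of $U/\sqrt m$ are an orthonormal basis of $\col(\beta)$. Its rows have norm at most $L^2\sqrt K$ by \cref{def:model}. Since $p=UU^\top p/m$, the moments of $p$ are described by $U$ and by
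\[
M_r=\E[(U^\top p)^{\otimes r}],\qquad r=1,2,3 .
\]
Neither $U$ nor $R$ is observed. Let $\hat\Theta$ be the part of the spectral decomposition of $\off(G)$ given by its $K$ largest eigenvalues, and let $\hat V\in\R^{m\times K}$ hold their orthonormal eigenvectors. Let $\hat U$ be obtained by projecting each row of $\sqrt m\,\hat V$ onto the ball of radius $L^2\sqrt K$, and let $\hat u_i$ be its $i$-th row. With $\hat R=\off(G-\hat\Theta)$, we set
\begin{equation}\label{eq:moments}
\begin{gathered}
\hat M_1=\frac1n\sum_iG_{ii}\,\hat u_i,\qquad
\hat M_2=\frac1n\hat U^\top\off(G)\hat U,\\
\hat M_3=\frac1n\sum_{i,j,k}\hat R_{ij}\hat R_{jk}\hat R_{ki}\;\hat u_i\otimes\hat u_j\otimes\hat u_k .
\end{gathered}
\end{equation}
The users cannot be split once $G$ is formed, so $\hat U$ and $\hat R$ are dependent. The following theorem shows that this does not affect the rate. It does not assume Dirichlet factors.

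\begin{theorem}[third moments from pairwise counts]\label{thm:moments}
Consider a sparse wLFM with $m\log^7m\le n\le m^3$, and let $\delta>0$. With probability at least $1-\delta$, there is a scaled basis $U$ such that
\[
\norm{\hat U-U}_F\le C_\delta\sqrt m\,\varepsilon,\qquad
\max_{r\le3}\norm{\hat M_r-M_r}_F\le C_\delta\,\varepsilon .
\]
\end{theorem}

The proof is in \cref{app:moments}.

\paragraph{Topic estimation.} From three moments, the topics are obtained by the Dirichlet correction of \cite{anandkumar2012} and the robust tensor power method of \cite{anandkumar2014}. We add two normalizations, of $\bar q$ and of $T$, which remove the unknown moments of the user activity. \Cref{alg:main} lists the steps. If any step is undefined, it returns uniform topics. The proof of \cref{thm:main}(a) is in \cref{app:upper}.

\begin{algorithm}[t]
\caption{Topics from the weight matrix, without anchors}\label{alg:main}
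\begin{algorithmic}[1]
\Require Weight matrix $B$ and the numbers $n,\kappa,\lambda,K,L,\alpha_0$
\Ensure Estimated topics $\hat t_1,\dots,\hat t_K$
\State Recover $G$ from $(I-B)^{-1}$ as in \cref{lem:gcd}
\State Compute $\hat U,\hat M_1,\hat M_2,\hat M_3$ as in \eqref{eq:moments}
\State $W\gets\hat M_2^{-1/2}$, and $\bar q\gets W\hat M_1/\norm{W\hat M_1}$
\State $T\gets W\cdot\hat M_3\,/\,\langle W\cdot\hat M_3,\bar q^{\otimes3}\rangle$
\State $T_2\gets(\alpha_0+1)I-\alpha_0\bar q\bar q^\top$
\State $T_3\gets\frac12\big[(\alpha_0+1)(\alpha_0+2)T-\alpha_0\sym(T_2\otimes\bar q)-\alpha_0^2\bar q^{\otimes3}\big]$
\State $\hat o_1,\dots,\hat o_K\gets$ robust tensor power method on $T_2^{-1/2}\cdot T_3$
\State $\hat t_k\gets$ the positive part of $\hat UW^{-1}T_2^{1/2}\hat o_k$, scaled to sum to one
\end{algorithmic}
\end{algorithm}

\section{Topic loss with many users}\label{sec:lower}

We now show that no other function of $G$ has a better rate than the triangle count. Let
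\[
\mathcal F=\{f\in\R^K:\one^\top f=1,\ \norm f_1\le L\}.
\]
We allow user factors in $\mathcal F$, so that a change of the topics within $\col(\beta)$ can be written as a change of the law of $f_u$. Two laws on $\mathcal F$ with the same second-moment matrix $\Phi$ also have the same mean $\Phi\one$, and therefore give the same $\E[G]$. Let $W_1$ denote the Wasserstein distance of order one.

\begin{theorem}[indistinguishable populations]\label{thm:tv}
Let $\nu_0$ and $\nu_1$ be laws on $\mathcal F$ with the same second-moment matrix $\Phi\succeq L^{-2}I$. Let the rows of $\beta$ be independent, with twice continuously differentiable densities on $\R^K$ that are supported in $[0,L]^K$ and whose partial derivatives of order at most two have $L^1$ norm at most $L'$. Suppose that $\langle\beta_{i,:},f\rangle\ge1/L$ for every $i$ on the supports of these laws. For $\theta\in\{0,1\}$, let $\mathsf Q_\theta$ be the law of $G$ under Poisson sampling with $w_u=1$ and $f_u\sim\nu_\theta$, averaged over $\beta$. If $n\ge Cm^2$, then
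\[
d_{\mathrm{TV}}(\mathsf Q_0,\mathsf Q_1)\le C'\,W_1(\nu_0,\nu_1)\Big(1+\sqrt{m^3/n}\Big),
\]
where $C'$ depends only on $K$, $L$, and $L'$.
\end{theorem}

The proof is in \cref{app:tv}. The third moments of $f_u$ enter the law of $G$ in two main ways. The first is through the triangles in \eqref{eq:triangle}, which account for the term $\sqrt{m^3/n}$. The second is through the correlation between two entries of the same row, which does not decay with $n$. The proof shows that a change in these correlations acts on the law of $G$, up to a small error, as a second-order differential operator in the rows of $\beta$. Since the rows are unknown, this change is absorbed by their densities.

To deduce \cref{thm:main}(b), we construct two Dirichlet wLFMs with the same $\E[G]$ whose topics are at distance of order $\min\{1,\sqrt{n/m^3}\}$. The details are in \cref{app:lower}.

\section{Related Work}\label{sec:related}

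\xhdr{Topics from pairwise counts.} Anchor-based methods identify the topics from the expected co-occurrence matrix \cite{arora2012}, and \cite{sp2026} carries this over to linear autoencoders. Minimax rates under anchors are known when the raw data is available \cite{bing2020,ke2024}. Huang, Fu, and Sidiropoulos \cite{huang2016} weaken the anchor condition to a sufficiently scattered condition, which still requires zeros in the topic matrix. These approaches treat the difference between $G$ and its mean as an error. In contrast, we use this difference to identify topics that the mean does not determine.

\xhdr{Topics from triple counts.} Anandkumar et al.\ \cite{anandkumar2012,anandkumar2014} recover linearly independent topics from observed triples. The last stage of our algorithm is theirs. What is new is that its input can be computed from pairwise counts, together with the exact range and rate of this computation.

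\xhdr{Hidden structure in Gram matrices.} The scale $n=m^3$ is known as the point where a Wishart matrix becomes Gaussian \cite{jiang2015,bubeck2016}, and signed triangles were introduced in \cite{bubeck2016} to test between the two. The closest result to \cref{thm:tv} is due to Brennan, Bresler, and Nagaraj \cite[Theorem~2.3]{brennan2020}. They show that, when all interactions have the same probability $p$, the matrix $\off(G)$ is close in total variation to a matrix of independent Poisson entries if $n\gg m^3$ and $p\ll n^{-1/3}m^{-1/2}$. They also use Poisson sampling to decompose the matrix into cliques. Their conditions force the expected basket size to tend to zero, so they do not cover our regime, which also has latent factors and an observed diagonal. Other work reconstructs the individual rows of a sparse binary matrix from a Gram matrix or a graph projection \cite{chen2022,bresler2025}; in particular, \cite{chen2022} builds a tensor of order three from pairwise data. We do not reconstruct any basket. Our use of convolution exponentials and Charlier polynomials follows the literature on Poisson approximation \cite{deheuvels1986,roos1999}.

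\section{Limitations}\label{sec:limitations}

Our constants depend on the number of topics, their conditioning, the spread of item popularity, and the expected basket size. We do not determine the rate when these grow with $m$. The upper bound requires $\alpha_0$ to be known and leaves open the range $m\ll n<m\log^7m$. It uses the dense weight matrix at full precision, since pruning or low-rank compression may discard the noise. The user normalization of \cite{sp2026} is not a function of $G$, so neither bound applies to it as stated. Finally, our results are theoretical, and we have not evaluated \cref{alg:main} on data.

\section{Conclusion}\label{sec:conclusion}

We determined how accurately the weight matrix of a closed-form linear autoencoder encodes topics that have no anchors. The mean of the co-occurrence matrix supplies the topic subspace, and its sampling noise supplies the position of the topics within that subspace. More users improve the first source of information and eventually erase the second. The resulting minimax error is of order $\min\{1,\sqrt{m/n}+\sqrt{n/m^3}\}$.

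\begin{thebibliography}{99}
\bibitem{anandkumar2012} A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu. 2012. A spectral algorithm for latent Dirichlet allocation. In \emph{NeurIPS}.
\bibitem{anandkumar2014} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. 2014. Tensor decompositions for learning latent variable models. \emph{JMLR} 15.
\bibitem{arora2012} S. Arora, R. Ge, and A. Moitra. 2012. Learning topic models: Going beyond SVD. In \emph{FOCS}.
\bibitem{bvh2016} A. S. Bandeira and R. van Handel. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.
\bibitem{bing2020} X. Bing, F. Bunea, and M. Wegkamp. 2020. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. \emph{Bernoulli} 26.
\bibitem{blei2003} D. M. Blei, A. Y. Ng, and M. I. Jordan. 2003. Latent Dirichlet allocation. \emph{JMLR} 3.
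\bibitem{brennan2020} M. Brennan, G. Bresler, and D. Nagaraj. 2020. Phase transitions for detecting latent geometry in random graphs. \emph{Probab. Theory Relat. Fields} 178. Numbering as in arXiv:1910.14167.
\bibitem{bresler2025} G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao. 2025. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
\bibitem{bubeck2016} S. Bubeck, J. Ding, R. Eldan, and M. Z. R\'acz. 2016. Testing for high-dimensional geometry in random graphs. \emph{Random Struct. Algorithms} 49.
\bibitem{chen2022} S. Chen, Z. Song, R. Tao, and R. Zhang. 2022. Symmetric sparse Boolean matrix factorization and applications. In \emph{ITCS}.
\bibitem{deheuvels1986} P. Deheuvels and D. Pfeifer. 1986. A semigroup approach to Poisson approximation. \emph{Ann. Probab.} 14.
\bibitem{huang2016} K. Huang, X. Fu, and N. D. Sidiropoulos. 2016. Anchor-free correlated topic modeling: Identifiability and algorithm. In \emph{NeurIPS}.
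\bibitem{jiang2015} T. Jiang and D. Li. 2015. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28.
\bibitem{ke2024} Z. T. Ke and M. Wang. 2024. Using SVD for topic modeling. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem{moon2023} J. Moon, H. Kim, and J. Lee. 2023. It's enough: Relaxing diagonal constraints in linear autoencoders for recommendation. In \emph{SIGIR}.
\bibitem{ning2011} X. Ning and G. Karypis. 2011. SLIM: Sparse linear methods for top-N recommender systems. In \emph{ICDM}.
\bibitem{roos1999} B. Roos. 1999. On the rate of multivariate Poisson convergence. \emph{J. Multivariate Anal.} 69.
\bibitem{sp2026} J. Srisoparp and D. Ponnoprat. 2026. Discovering topics from linear autoencoders. arXiv:2610.34739.
\bibitem{steck2019} H. Steck. 2019. Embarrassingly shallow autoencoders for sparse data. In \emph{WWW}.
\bibitem{steck2020} H. Steck. 2020. Autoencoders that don't overfit towards the identity. In \emph{NeurIPS}.
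\bibitem{tsybakov2009} A. B. Tsybakov. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{yu2015} Y. Yu, T. Wang, and R. J. Samworth. 2015. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Let $q$ be the probability that a basket is empty. By \eqref{eq:basic}, $q\ge c$. Given the number $k$ of non-empty baskets, $G$ has the same law under both sampling schemes. Since a Poisson sample conditioned on having $n$ users is a sample of size $n$, the ratio of the probability of $k$ with $n$ users to its probability under Poisson sampling is
\[
\frac{\Prob(\Poi(nq)=n-k)}{\Prob(\Poi(n)=n)}.
\]
By Stirling's formula, this ratio is at most $C$ for every $k$, and at least $c$ when $|k-n(1-q)|\le3\sqrt n$. By Chebyshev's inequality, the last condition fails with probability at most $1/9$ under Poisson sampling. Hence, $c(a'-1/9)\le a\le Ca'$. \qed

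\section{Proof of Lemma~\ref{lem:gcd}}\label{app:gcd}

We may assume $n\ge C$. Consider Poisson sampling, and fix an item $i$. By \eqref{eq:basic}, $\E N_{\{i,j\}}\ge c(n/m^2)(\beta\Phi\beta^\top)_{ij}$ for $j\ne i$. The entries of $\beta\Phi\beta^\top$ lie in $[0,C]$, and
\[
\sum_j(\beta\Phi\beta^\top)_{ij}\ge\sum_k\beta_{ik}\Phi_{kk}\norm{\beta_{:,k}}_1\ge cm .
\]
Hence, at least $cm$ items $j\ne i$ have $\E N_{\{i,j\}}\ge cn/m^2$.

Fix a prime $\ell$. A Poisson variable with mean $a$ contains an independent Poisson summand with mean $\min\{a,1\}$, which takes each of the values $0$ and $1$ with probability at least $\min\{a,1\}/e$. Consequently, it lies in a given residue class modulo $\ell$ with probability at most $1-\min\{a,1\}/e$. Condition on the counts of the baskets with at least three items. The entries $G_{ij}$, $j\ne i$, are then independent shifts of the $N_{\{i,j\}}$, so $\ell$ divides all of them with probability at most $\exp(-c\min\{m,n/m\})$.

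By \cref{lem:poisson}, the same holds with $n$ users, up to a factor $C$. The entries of $G$ are then at most $n$, so a union bound over $i$ and the primes $\ell\le n$ proves the first claim. The second claim follows from \eqref{eq:invert} and $P_{ii}>0$. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We first bound $\E\norm R$. After symmetrization and Hermitian dilation, \cite[Corollary~3.6]{bvh2016} states that an $m\times m$ matrix $Z$ with independent centered entries satisfies
\[
\E\norm Z\le C\sqrt m\max_{i,j}\norm{Z_{ij}}_{L^2}+C\sqrt{\log m}\max_{i,j}\norm{Z_{ij}}_{L^q},
\]
where $q=2\lceil3\log2m\rceil$. A centered Poisson variable with parameter at most $a$ has $L^q$ norm at most $C(\sqrt{qa}+q)$. For such entries,
\begin{equation}\label{eq:bvh}
\E\norm Z\le C\big(\sqrt{ma}+\log^{3/2}m\big).
\end{equation}

List the items of each basket in increasing order. For $s\ne t$, let $N^{st}_{ij}$ count the users whose $s$-th item is $i$ and whose $t$-th item is $j$. Then $\off(G)=\sum_{s\ne t}N^{st}$. Each user contributes to at most one entry of $N^{st}$, so the entries of this matrix are independent Poisson variables. With $r=\max\{s,t\}$, a contributing basket contains $i$, $j$, and at least $r-2$ other items. By \eqref{eq:basic}, the means of the entries are therefore at most
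\[
a_r=\frac n{m^2}\cdot\frac{C^r}{(r-2)!}.
\]
There are fewer than $2r$ pairs $(s,t)$ for each $r$. We use \eqref{eq:bvh} for $r\le\log m$, and the bound $\E\norm{N^{st}-\E N^{st}}\le2m^2a_r$ otherwise. This gives:
\[
\E\norm R\le C\sigma+C\log^{7/2}m+Cm^3\sum_{r>\log m}\frac{rC^r}{(r-2)!}\le C\sigma .
\]

Next, we bound the covariances of the triangles. Since $G_{ij}=\sum_{S\supseteq\{i,j\}}N_S$, the joint cumulant of two or more off-diagonal entries of $R$, whose indices cover a set $\mathcal V$ of items, equals
\[
\sum_{S\supseteq\mathcal V}\E N_S=n\,\E\prod_{i\in\mathcal V}p_i\le n(L^2/m)^{|\mathcal V|}.
\]
Consider two ordered triples, each of distinct items. The covariance of $R_{ij}R_{jk}R_{ki}$ and $R_{i'j'}R_{j'k'}R_{k'i'}$ is a sum of products of these cumulants. The sum runs over the partitions of the six sides into blocks of size at least two, except the partition into the two triangles.

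Fix a partition with $b$ blocks and a pattern of equalities among the indices, with $v$ distinct items. Let $\mathcal V_1,\dots,\mathcal V_b$ be the sets of items covered by the blocks. There are at most $m^v$ choices of the items, so these terms contribute at most $Cn^bm^{-x}$, where $x=\sum_h|\mathcal V_h|-v\ge0$. Each item covered by two or more blocks adds at least one to $x$.
\begin{itemize}[leftmargin=5mm]
\item If $b=1$, the contribution is at most $Cn$.
\item If $b=2$, some triangle has sides in both blocks, so two of its items are covered twice. Hence, $x\ge2$, and the contribution is at most $C\sigma^4$.
\item If $b=3$, each block has two sides. If the sides of the first triangle lie in three different blocks, then $x\ge3$. Otherwise, $\mathcal V_1$ is the first triple, $\mathcal V_2$ is the second triple, and $\mathcal V_3$ contains two items of each. Then $v\le|\mathcal V_3|+2$, so $x\ge4$. In both cases, the contribution is at most $C\sigma^6$.
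\end{itemize}
Since $\sigma\ge1$, the absolute covariances sum to at most $C(n+\sigma^6)$. Up to a constant, this sum bounds both $\Var\tau_R(a_1,a_2,a_3)$ and $\sum_i\Var Y_i$. Finally, \eqref{eq:triangle} gives $|\E Y_i|\le Cn/m$, and $n\le n^2/m$. \qed

\section{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

In this proof, $C$ may depend on $\delta$. Fix a deterministic scaled basis $U$, and let $g$ be the vector of diagonal entries of $G$. Under Poisson sampling, $\E\norm{g-n\E p}^2\le Cn$. Moreover, if $a_1,a_2,a_3$ are the columns $k_1,k_2,k_3$ of $U$, then \eqref{eq:triangle} gives:
\[
\E\tau_R(a_1,a_2,a_3)=n(M_3)_{k_1k_2k_3}+O(n/m),
\]
where the error comes from the $O(m^2)$ triples with a repeated item. By \cref{lem:noise}, Markov's inequality, and \cref{lem:poisson}, the following bounds hold for all $k_1,k_2,k_3$ with probability at least $1-\delta$:
\begin{gather}
\norm R\le C\sigma,\quad\norm{g-n\E p}\le C\sqrt n,\quad\norm Y\le C\Big(\frac n{\sqrt m}+\sigma^3\Big),\nonumber\\
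\big|\tau_R(a_1,a_2,a_3)-n(M_3)_{k_1k_2k_3}\big|\le Cn\varepsilon .\label{eq:oracle}
\end{gather}
The rest of the proof is deterministic.

The $K$ nonzero eigenvalues of $\Theta$ lie in $[c\sigma^2,C\sigma^2]$. Since $n\le m^3$, we have $\norm{\diag(\Theta)}\le Cn/m^2\le C\sigma$, so $\norm{\off(G)-\Theta}\le C\sigma$. Weyl's inequality gives $\norm{\hat\Theta-\Theta}\le C\sigma$. The Davis--Kahan theorem \cite{yu2015} gives an orthogonal matrix $O$ with
\[
\norm{\hat VO-U/\sqrt m}_F\le\frac{\sqrt{8K}\,\norm{\off(G)-\Theta}}{c\sigma^2}\le\frac C\sigma .
\]
Replacing $\hat V$ by $\hat VO$ rotates $\hat U$ and all the $\hat M_r$ by $O$, and $UO^\top$ is again a scaled basis. We may therefore assume $O=I$. The projection of the rows is a contraction that fixes the rows of $U$. Hence, $\Delta=\hat U-U$ has bounded entries and satisfies $\norm\Delta_F\le C\sqrt m/\sigma$, which is the first claim.

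Since $\norm{\hat U}\le\sqrt{Km}$ and $\norm{\E p}\le C/\sqrt m$, we obtain:
\begin{align*}
\norm{\hat M_1-M_1}&\le\norm{\hat U}\norm{g/n-\E p}+\norm\Delta\norm{\E p}\le C/\sigma,\\
n\norm{\hat M_2-M_2}&\le Cm\norm{\off(G)-\Theta}+C\sqrt m\norm\Delta\norm\Theta\le Cn/\sigma .
\end{align*}

It remains to bound the error of $\hat M_3$. Let $\hat a_h=a_h+\Delta_h$ be the corresponding columns of $\hat U$, so that $n(\hat M_3)_{k_1k_2k_3}=\tau_{\hat R}(\hat a_1,\hat a_2,\hat a_3)$. The matrix $\Theta-\hat\Theta$ has rank at most $2K$, and removing the diagonal at most doubles the nuclear norm. Hence, $\norm{\hat R-R}_*\le C\sigma$. Replacing the three factors $\hat R$ one at a time gives:
\[
|\tau_{\hat R}(\hat a_1,\hat a_2,\hat a_3)-\tau_R(\hat a_1,\hat a_2,\hat a_3)|\le C\sigma^3 .
\]
The form $\tau_R$ is symmetric and trilinear. In the expansion of $\tau_R(\hat a_1,\hat a_2,\hat a_3)$, a term with exactly one factor $\Delta_h$ is bounded as follows:
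\[
|\tau_R(\Delta_1,a_2,a_3)|=|\langle\Delta_1,Y\rangle|\le C\big(n/\sigma+n/\sqrt m\big).
\]
In a term with at least two such factors, the third argument $a$ has bounded entries. The Cauchy--Schwarz inequality for the trace gives:
\[
|\tau_R(\Delta_1,\Delta_2,a)|\le\norm{\Delta_1}\norm{\Delta_2}\norm a_\infty\norm R^3\le Cm\sigma=Cn/\sigma .
\]
Each of $\sigma^3$, $n/\sigma$, and $n/\sqrt m$ is at most $n\varepsilon$. Combined with \eqref{eq:oracle}, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

Since $d\le2$, we may assume that $\varepsilon$ is smaller than a constant that depends on $\delta$. Then $n\le m^3$, and $m\ge4/\varepsilon^2$ is large enough for the event of \cref{lem:gcd} to have probability at least $1-\delta/3$. We apply \cref{thm:moments} with $\delta/3$, and let $U$ be the resulting scaled basis.

We first run \cref{alg:main} on the exact moments $M_1,M_2,M_3$. Let $A=U^\top\beta/m$, so that $\beta=UA$ and $U^\top p=wAf$. The singular values of $A$ lie in $[c,C]$. The Dirichlet moments are
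\begin{align*}
(\alpha_0+1)\Phi&=\diag(\pi)+\alpha_0\pi\pi^\top,\\
(\alpha_0+1)(\alpha_0+2)\E[f^{\otimes3}]&=2\sum_k\pi_ke_k^{\otimes3}+\alpha_0^2\pi^{\otimes3}\\
&\quad+\alpha_0\sym(\diag(\pi)\otimes\pi).
\end{align*}
Let $Q=(\E w^2)^{1/2}WA$, with columns $q_k$. Then $Q\Phi Q^\top=I$, so $Q^\top Q=\Phi^{-1}$. Since $\Phi\one=\pi$, the vector $Q\pi$ has unit norm, and therefore $\bar q=Q\pi$. Moreover, $\langle\bar q,Qf\rangle=\one^\top f=1$. Since $W\cdot M_3$ is a multiple of $\E[(Qf)^{\otimes3}]$, it follows that $T=\E[(Qf)^{\otimes3}]$. Applying $Q$ to the Dirichlet moments gives:
\[
T_2=\sum_k\pi_kq_kq_k^\top,\qquad T_3=\sum_k\pi_kq_k^{\otimes3}.
\]
Hence, the vectors $o_k=\sqrt{\pi_k}\,T_2^{-1/2}q_k$ are orthonormal, and
\[
T_2^{-1/2}\cdot T_3=\sum_k\frac{o_k^{\otimes3}}{\sqrt{\pi_k}},\qquad
UW^{-1}T_2^{1/2}o_k=\sqrt{\pi_k\E w^2}\;\beta_{:,k}.
\]

All the matrices inverted in these steps have eigenvalues in $[c,C]$, and all the denominators lie in $[c,C]$. Consequently, using the $\hat M_r$ changes $W$, $T_2$, and the symmetric tensor $T_2^{-1/2}\cdot T_3$ by at most $C_\delta\varepsilon$. We now use \cite[Theorem~5.1]{anandkumar2014}: if a symmetric tensor is within operator norm $\xi\le c\min_k\lambda_k/K$ of $\sum_k\lambda_ko_k^{\otimes3}$, with $\lambda_k>0$ and orthonormal $o_k$, then the robust tensor power method returns, in polynomial time and with any prescribed probability less than one, vectors with $\norm{\hat o_k-o_k}\le8\xi/\lambda_k$ up to permutation. We prescribe the probability $1-1/m\ge1-\delta/3$.

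The vector in the last step of the algorithm is then within Euclidean distance $C_\delta\sqrt m\,\varepsilon$, and hence within $\ell_1$ distance $C_\delta m\varepsilon$, of $\sqrt{\pi_k\E w^2}\,\beta_{:,k}$. Taking the positive part does not increase this distance. By \eqref{eq:basic}, the normalized vector satisfies $\norm{\hat t_k-t_k}_1\le C_\delta\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

Write $\eta=W_1(\nu_0,\nu_1)$ and $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ for $\theta\in[0,1]$. Given $f$, let $p_i=\langle\beta_{i,:},f\rangle/m$ and
\[
\varphi_S(f)=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),\qquad\lambda_S=n\int\varphi_S\,d\nu_\theta .
\]
We bound the derivative in $\theta$ of the law of $G$.

\paragraph{A smoothed norm.} We work with finite signed measures on the additive group of symmetric integer matrices. Products denote convolutions, $1$ is the unit mass at zero, and $\norm{\cdot}_1$ is the total variation norm, which is submultiplicative. Let $[S]$ be the unit mass at $x_Sx_S^\top$. Given $\beta$, the law of $G$ is the compound Poisson law
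\[
\mathsf P=\exp(\mathcal A),\qquad\mathcal A=\sum_S\lambda_S([S]-1)=\sum_S\lambda_S[S]-n .
\]
Call a basket $s$ with one or two items a \emph{cell}, and let $z_s=[s]-1$. We abbreviate these measures by $z_i$ and $z_{ij}$. The matrices $x_sx_s^\top$ form a basis of the group, and comparing entries shows that
\begin{equation}\label{eq:product}
[S]=\prod_{\{i,j\}\subseteq S}(1+z_{ij})\prod_{i\in S}(1+z_i)^{2-|S|}.
\end{equation}

Since $1/(Lm)\le p_i\le L^2/m$, there is $\mu=cn/m^2$ such that $\lambda_s\ge2\mu_s$ for every cell, where $\mu_s=\mu$ for pairs and $\mu_s=m\mu$ for singletons. The condition $n\ge Cm^2$ ensures that
\begin{equation}\label{eq:mu}
\mu\ge1,\qquad\log n\le\mu\log m .
\end{equation}
Let $\mathsf N=\exp(\sum_s\mu_sz_s)$, and define $\sn F=\norm{F\mathsf N}_1$. This norm is at most $\norm F_1$ and is unchanged when $F$ is multiplied by a unit mass. Since $\mathsf P$ is $\mathsf N^2$ times a probability measure,
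\begin{equation}\label{eq:smooth}
\norm{F\mathsf P}_1\le\sn F,\qquad\norm{FF'\mathsf P}_1\le\sn F\sn{F'} .
\end{equation}
Moreover, every polynomial in the $z_s$ satisfies
\begin{equation}\label{eq:charlier}
\Big\lVert\sum_\gamma a_\gamma z^\gamma\Big\rVert_{\mathsf N}^2\le\sum_\gamma a_\gamma^2\prod_s\frac{\gamma_s!}{\mu_s^{\gamma_s}} .
\end{equation}
Indeed, $\mathsf N$ is a product of Poisson laws in the basis of cells. The densities of $\Poi(\mu_s+t)$ and $\Poi(\mu_s+t')$ with respect to $\Poi(\mu_s)$ have inner product $\exp(tt'/\mu_s)$. Differentiating in $t$ and $t'$ shows that the densities of the measures $z^\gamma\mathsf N$, which are Charlier polynomials, are orthogonal in $L^2(\mathsf N)$ with squared norms $\prod_s\gamma_s!/\mu_s^{\gamma_s}$. The Cauchy--Schwarz inequality then gives \eqref{eq:charlier}.

\paragraph{Truncating the product.} Let $[S]_{<r}$ be the part of degree less than $r$ in the formal power series of \eqref{eq:product}.

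\begin{lemma}\label{lem:taylor}
Let $J$ be a set of $j\in\{0,1\}$ items, and let $r=3-j$. If $|b_S|\le(C/m)^{|S\setminus J|}$ for every $S$, then
\[
\Big\lVert\sum_Sb_S\big([S]-[S]_{<r}\big)\Big\rVert_{\mathsf N}\le C(m\mu)^{-r/2}.
\]
\end{lemma}

\begin{proof}
Since $(1+|S|)^6\le C2^{|S|}$, every set $\mathcal V$ of items satisfies
\begin{equation}\label{eq:coef}
\sum_{S\supseteq\mathcal V}|b_S|(1+|S|)^6\le C^{1+|\mathcal V|}m^{-|\mathcal V\setminus J|}.
\end{equation}

Let $F$ be a product of at most $M$ factors $(1+z_s)^{\pm1}$. By telescoping and the identity $(1+z)^{-1}-1=-z(1+z)^{-1}$, the measure $F-1$ is a sum of at most $M$ terms $\pm z_sF'$, where $F'$ is again such a product. Iterating $r$ times, we see that the Taylor polynomial of $F$ of degree less than $r$ is a sum of at most $1+M+M^2$ signed monomials. The remainder is a sum of at most $M^r$ terms, each a signed monomial of degree $r$ times a unit mass.

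In particular, $\norm{[S]-[S]_{<r}}_1\le C(1+|S|)^4$. The baskets with $|S|>\log n$ therefore contribute at most
\[
\sum_{k\ge\log n-1}\frac{C^{k+1}}{k!}\le\frac C{n^2}\le C(m\mu)^{-r/2}.
\]
For the other baskets, we replace the second product in \eqref{eq:product}, which has at most $|S|^2$ factors, by its Taylor polynomial of degree less than $r$. The monomials in the remainder involve only singletons, and the first product is a unit mass. By \eqref{eq:charlier}, the error has norm at most $C|S|^6(m\mu)^{-r/2}$. By \eqref{eq:coef} with $\mathcal V=\emptyset$, these errors contribute at most $C(m\mu)^{-r/2}$.

What remains is a polynomial. Each of its monomials is a product of $h$ \emph{distinct} pair variables and $g$ singleton variables, where $g<r\le g+h$. Let $\mathcal V$ be the set of items in such a monomial, and let $v=|\mathcal V|$, so that $2\le v\le\log n$. By \eqref{eq:coef}, its coefficient is at most $a_{\mathcal V}=C^vm^{-|\mathcal V\setminus J|}$ in absolute value, and
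\[
\sum_{|\mathcal V|=v}a_{\mathcal V}^2\le C^vm^{j-v}/v! .
\]
We apply \eqref{eq:charlier}, where the factorials contribute at most a factor of two.
\begin{itemize}[leftmargin=5mm]
\item If $v=2$, then $h=1$ and $g=r-1$. These monomials contribute at most $Cm^{j-2}\mu^{-1}(m\mu)^{1-r}\le C(m\mu)^{-r}$ to the squared norm.
\item If $v\ge3$, the sum of $\mu^{-g-h}$ over the monomials on $\mathcal V$ is at most
\[
\sum_{g<r}\Big(\frac v\mu\Big)^g\sum_{h\ge r-g}\frac{(v^2/\mu)^h}{h!}\le3v^6\mu^{-r}e^{v^2/\mu}.
\]
By \eqref{eq:mu}, $e^{v^2/\mu}=e^{3v/\mu}e^{(v-3)v/\mu}\le e^{3v}m^{v-3}$. Hence, these monomials contribute at most
\[
\sum_{v\ge3}\frac{C^v}{v!}\,m^{j-3}\mu^{-r}\le C(m\mu)^{-r}.
\]
\end{itemize}
Adding the two cases proves the lemma.
\end{proof}

\paragraph{The derivative in $\theta$.} We have $\partial_\theta\mathsf P=(\partial_\theta\mathcal A)\mathsf P$. We write $F\simeq F'$ if
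\[
\norm{(F-F')\mathsf P}_1\le C\eta\big(1+\sqrt{m^3/n}\big)
\]
uniformly in $\theta$ and $\beta$. On the convex set $\mathcal F$, the gradient of $\varphi_S$ has norm at most $C(C/m)^{|S|}$. Hence, $|\partial_\theta\lambda_S|\le C\eta n(C/m)^{|S|}$. Since $n(m\mu)^{-3/2}\le C\sqrt{m^3/n}$, \cref{lem:taylor} with $J=\emptyset$ gives:
\[
\partial_\theta\mathcal A\simeq\sum_S(\partial_\theta\lambda_S)\,[S]_{<3}.
\]

Write $x=x_S$. The exponents in \eqref{eq:product} are $a_{ij}=x_ix_j$ and $a_i=x_i-\sum_{j\ne i}x_ix_j$. With $y_{ij}=z_{ij}-z_i-z_j$, let
\[
\ell=\sum_sa_sz_s=\sum_ix_iz_i+\sum_{i<j}x_ix_jy_{ij}.
\]
Then $[S]_{<2}=1+\ell$ and $[S]_{<3}=1+\ell+\frac12\ell^2-\frac12\sum_sa_sz_s^2$. Let $\E_f$ denote the average over $S$ with weights $\varphi_S(f)$. Each $\E_f[a_s]$ is a polynomial of degree at most two in $f$, so its integral against $\nu_1-\nu_0$ is zero. Consequently,
\begin{equation}\label{eq:quadratic}
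\partial_\theta\mathcal A\simeq\frac n2\int\E_f[\ell^2]\,d(\nu_1-\nu_0).
\end{equation}

With $\xi_i=x_i-p_i$, we have $\ell=\bar\ell+\sum_i\xi_i\zeta_i+\sum_{i<j}\xi_i\xi_jy_{ij}$, where
\[
\bar\ell=\sum_ip_iz_i+\sum_{i<j}p_ip_jy_{ij},\qquad\zeta_i=z_i+\sum_{j\ne i}p_jy_{ij}.
\]
Given $f$, the $\xi_i$ are independent and centered, with variances $h_i=p_i-p_i^2$. Therefore,
\[
\E_f[\ell^2]=\bar\ell^2+\sum_ih_i\zeta_i^2+\sum_{i<j}h_ih_jy_{ij}^2 .
\]
The coefficients of $\bar\ell$ are $O(1/m)$ on singletons and $O(1/m^2)$ on pairs. Those of $\zeta_i$ are $O(1)$ on $z_i$, $O(1/m)$ on the $z_j$ and the $z_{ij}$, and zero elsewhere. By \eqref{eq:charlier},
\begin{equation}\label{eq:linear}
\sn{\bar\ell}\le C/\sqrt n,\qquad\sn{\zeta_i}\le C\sqrt{m/n}
\end{equation}
on $\mathcal F$, and the same bounds hold for their derivatives in $f$. By \eqref{eq:smooth}, the maps $f\mapsto n\bar\ell^2\mathsf P$ and $f\mapsto n\sum_ip_i^2\zeta_i^2\mathsf P$ are $C$-Lipschitz in $\norm{\cdot}_1$. Their integrals against $\nu_1-\nu_0$ thus have norm at most $C\eta$.

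Since $p_ip_j$ integrates to zero against $\nu_1-\nu_0$, the last sum in $\E_f[\ell^2]$ contributes $\sum_{i<j}b_{ij}y_{ij}^2$ to \eqref{eq:quadratic}, where $|b_{ij}|\le C\eta n/m^3$. Here,
\[
y_{ij}^2=z_{ij}^2-2z_{ij}(z_i+z_j)+(z_i+z_j)^2 .
\]
The monomials that contain $z_{ij}$ are distinct for distinct pairs, and each contributes at most $Cb_{ij}^2/\mu^2$ to the right-hand side of \eqref{eq:charlier}. Each $(z_i+z_j)^2$ has norm at most $C/(m\mu)$, and we add these by the triangle inequality. The whole sum therefore has norm at most $C(m/\mu)\max|b_{ij}|\le C\eta$.

Only the terms $p_i\zeta_i^2$ remain. Since $\one^\top f=1$, we can write $\zeta_i=\sum_kf_k\zeta_{ik}$, where $\zeta_{ik}$ is the value of $\zeta_i$ at $f=e_k$. We obtain:
\begin{equation}\label{eq:rows}
\partial_\theta\mathcal A\simeq\frac n{2m}\sum_i\sum_{k,l}\Gamma_{kl}(\beta_{i,:})\,\zeta_{ik}\zeta_{il},
\end{equation}
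where $\Gamma_{kl}(b)=\int\langle b,f\rangle f_kf_l\,d(\nu_1-\nu_0)$ is linear in $b$, with coefficients at most $C\eta$ in absolute value.

\paragraph{Absorbing the row correlations.} We have
\[
|\partial\lambda_S/\partial\beta_{ik}|\le C(n/m)(C/m)^{|S\setminus\{i\}|}.
\]
By \cref{lem:taylor} with $J=\{i\}$, the derivative $\partial\mathcal A/\partial\beta_{ik}$ is within $C(n/m)(m\mu)^{-1}\le C$, in the norm $\sn\cdot$, of
\[
n\frac\partial{\partial\beta_{ik}}\int(1+\bar\ell)\,d\nu_\theta=\frac nm\int f_k\zeta_i\,d\nu_\theta=\frac nm\sum_l\Phi_{kl}\zeta_{il}.
\]
Define the differential operators
\[
\mathcal D_{ik}=\frac mn\sum_l(\Phi^{-1})_{kl}\frac\partial{\partial\beta_{il}},
\]
so that $\sn{\mathcal D_{ik}\mathcal A-\zeta_{ik}}\le Cm/n$. Since $\mathcal A$ is affine in each row of $\beta$, we have $\mathcal D_{ik}\mathcal D_{il}\mathsf P=(\mathcal D_{ik}\mathcal A)(\mathcal D_{il}\mathcal A)\mathsf P$. Hence, \eqref{eq:smooth} and \eqref{eq:linear} give:
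\[
\norm{\zeta_{ik}\zeta_{il}\mathsf P-\mathcal D_{ik}\mathcal D_{il}\mathsf P}_1\le C(m/n)^{3/2}.
\]
Making this replacement in all the terms of \eqref{eq:rows}, multiplied by $\mathsf P$, costs at most $C\eta n(m/n)^{3/2}=C\eta\sqrt{m^3/n}$.

Finally, we average over $\beta$. Let $\rho_i$ be the density of the $i$-th row. It has compact support, on which $\mathsf P$ is a probability measure. Integrating by parts twice in this row gives:
\begin{align*}
\big\lVert\E_\beta[\Gamma_{kl}(\beta_{i,:})\mathcal D_{ik}\mathcal D_{il}\mathsf P]\big\rVert_1
&\le\int\big|\mathcal D_{ik}\mathcal D_{il}(\Gamma_{kl}\rho_i)\big|\\
&\le C'\eta\,(m/n)^2 .
\end{align*}
With the factor $n/(2m)$ and the sum over $i$, these terms contribute at most $C'\eta m^2/n\le C'\eta$. Therefore,
\[
\norm{\partial_\theta\E_\beta\mathsf P}_1\le C'\eta\big(1+\sqrt{m^3/n}\big).
\]
Integrating over $\theta\in[0,1]$ proves the theorem. \qed

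\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

We take $w_u=1$ and $\pi=\one/K$. Let $\Omega\in\{0,1\}^{m\times K}$ have $\Omega_{ik}=1$ exactly when $i\equiv k\pmod K$, and let $\beta^0=\Omega(\one\one^\top+I)$. Its entries are $1$ or $2$, and its smallest singular value is at least $\sqrt{m/(2K)}$. Call $\beta$ \emph{admissible} if each of its rows is within distance $1/(8\sqrt K)$ of the same row of $\beta^0$. An admissible matrix has entries in $[7/8,17/8]$ and smallest singular value at least $\sqrt m/(2\sqrt K)$, so it satisfies \cref{def:model}.

We first prove the bound with $\sqrt{m/n}$ for estimators that use $X$, by a standard application of Fano's inequality \cite{tsybakov2009}. Consider the vectors $\omega\in\R^m$ with $\omega_{2j}=-\omega_{2j-1}\in\{-1,1\}$, and with $\omega_m=0$ if $m$ is odd. By the Varshamov--Gilbert bound, $e^{cm}$ of them have pairwise $\ell_1$ distances at least $cm$. Add $h\omega$ to the first column of $\beta^0$, where $h=c_1\min\{1,\sqrt{m/n}\}$ and $c_1$ is small. The resulting matrices are admissible and have the same column sums. Since distinct topics of $\beta^0$ are at distance at least $c$, the resulting topic matrices are at pairwise distance $d\ge ch$. Given the user factors, the interaction probabilities are at least $c/m$ and differ by at most $2h/m$. The Kullback--Leibler divergence between any two laws of $X$ is therefore at most $Cnh^2\le Cc_1^2m$. For small $c_1$, Fano's inequality shows that the error is at least $ch$ with probability at least $1/2$ in one of these models.

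Let $C_1$ be a large constant, to be chosen below. If $n\le C_1m^2$, then $\varepsilon\le(1+C_1)\sqrt{m/n}$, and the proof is complete. Suppose that $n>C_1m^2$, so that $\varepsilon\le2\sqrt{n/m^3}$. Let
\[
\eta=c_2\min\{1,\sqrt{n/m^3}\},\qquad\pi'=\pi+\eta(e_1-e_2),
\]
where $c_2$ is small. The covariance matrices $\Sigma$ and $\Sigma'$ of $\Dir(\alpha_0\pi)$ and $\Dir(\alpha_0\pi')$ are positive definite on $\one^\perp$. Taking square roots and inverses on this subspace, define
\[
Z=\pi\one^\top+\Sigma^{1/2}(\Sigma')^{-1/2}(I-\pi'\one^\top).
\]
Then $\one^\top Z=\one^\top$ and $Z\pi'=\pi$. The latter identity gives $\norm{Z-I}\ge c\eta$. Since $Z$ is smooth in $\eta$ and equals $I$ at $\eta=0$, we also have $\norm{Z-I}\le C\eta$.

Let $\nu_0=\Dir(\alpha_0\pi)$, and let $\nu_1$ be the law of $Zf'$ with $f'\sim\Dir(\alpha_0\pi')$. Both laws have mean $\pi$ and covariance $\Sigma$. The two Dirichlet laws are within total variation distance $C\eta$, so $W_1(\nu_0,\nu_1)\le C\eta$. Draw the rows of $\beta-\beta^0$ independently from a fixed smooth symmetric density supported in the ball of radius $1/(8\sqrt K)$. We compare two hypotheses:
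\begin{itemize}[leftmargin=5mm]
\item the item factors are $\beta$ and the user factors follow $\Dir(\alpha_0\pi)$;
\item the item factors are $\beta Z$ and the user factors follow $\Dir(\alpha_0\pi')$.
\end{itemize}
For small $c_2$, both are Dirichlet wLFMs for every draw of $\beta$, and the conditions of \cref{thm:tv} hold. Under Poisson sampling, the laws of $G$ under the two hypotheses are $\mathsf Q_0$ and $\mathsf Q_1$. We fix $c_2$ so that
\[
d_{\mathrm{TV}}(\mathsf Q_0,\mathsf Q_1)\le C\eta\big(1+\sqrt{m^3/n}\big)\le2Cc_2\le0.1 .
\]

It remains to show that an accurate estimate of the topics separates the hypotheses. By Chebyshev's inequality, $\Omega^\top\beta/m$ is within $C/\sqrt m$ of $(\one\one^\top+I)/K$ with probability at least $0.95$. On this event, since $\one^\top Z=\one^\top$, the $K\times K$ matrix $\Omega^\top\mathcal T$ is within distance $d\le C/\sqrt m$ of
\[
\frac{\one\one^\top+I}{K+1}\qquad\text{or}\qquad\frac{\one\one^\top+Z}{K+1}
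\]
under the first or the second hypothesis, respectively. These two matrices are at distance $d\ge c_3\eta$. Since $\eta\ge c_2\sqrt{C_1/m}$ for $m\ge C_1$, we can choose $C_1$ so that $C/\sqrt m\le c_3\eta/8$.

Given an estimator, choose the hypothesis whose matrix is closer to $\Omega^\top\hat{\mathcal T}$. Multiplication by $\Omega^\top$ does not increase $d$. Hence, this test is correct on the event above whenever $d(\hat{\mathcal T},\mathcal T)<c_3\eta/4$. On the other hand, the error probability of every test, averaged over the two hypotheses, is at least $0.45$. Consequently, for one of the hypotheses and some value of $\beta$, the event $d(\hat{\mathcal T},\mathcal T)\ge c_3\eta/4$ has probability at least $0.4$ under Poisson sampling. By \cref{lem:poisson}, it has probability at least $c$ with exactly $n$ users. \qed

\end{document}
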